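# Sparsity-Ambiguity Trade-offs in Blind Deconvolution: A Converse for Every Linear Code, up to a Factor of Five

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choudhary and Mitra showed that blind linear deconvolution stays ambiguous under sparsity and simple subspace codes, by constructing unidentifiable sets of large dimension. We bound how much larger such sets can be. For any two subspaces of real or complex signals, we define a number $\kappa$ from two explicit ambiguities: transferring a filter between the signals, and swapping the signals. We prove that the codimension of the entire unidentifiable set lies between $\kappa/5$ and $\kappa$. For known supports, $\kappa$ is determined by their correlations. The codimension is exactly $\kappa$ if the first and last $4\kappa+2$ samples of both signals are unconstrained and the lengths are equal or differ by at least $4\kappa+2$. This exact formula holds for complex subspaces and for real support constraints. It implies that the Choudhary–Mitra bounds are exact, for sparse codes and for their cooperative codes with nonzero entries, when the unconstrained blocks and the length difference are large compared with the number of constrained blocks. For other supports, their bound improves from a constant to linear in the length. The factor 5 cannot be lowered below 2, nor, over the complex field, below $3/2$ for large $\kappa$.

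## I. Introduction

Blind deconvolution asks for two signals given only their convolution. Some prior information is needed, and the usual choice is a known support or a known subspace. Choudhary and Mitra [1] measured the ambiguity left by such a prior through the dimension of the set of unidentifiable pairs. Suppose the signals have lengths $m,n$ and vanish on index sets $\Lambda_1,\Lambda_2$ that avoid the first two and last two positions. They constructed an unidentifiable set whose dimension, modulo scaling, is

$$m+n-1-p_1-p_2,\qquad p_i=|\Lambda_i\cup(\Lambda_i-1)|.\tag{1}$$

They obtained similar bounds for repetition codes and partially cooperative codes.

Their construction exchanges one root between the $z$-transforms of the signals. A general ambiguity exchanges any number of roots, and the resulting families need not be linear. This paper asks how much those families can add to (1). We show that, for every pair of subspaces, two elementary constructions already give the correct codimension up to an absolute constant.

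### A. Related Work

The closest work is [1], which builds on the study of unconstrained ambiguities in [2]. Its theorems are lower bounds on the dimension of the unidentifiable set. Ambiguities are described through factorizations of the $z$-transform in [5], among other places. Li, Lee and Bresler [3] and Kech and Krahmer [4] proved essentially optimal identifiability conditions for almost all subspaces. Those results do not apply to a prescribed subspace, and the codes of [1] are exceptions to them. We know of no earlier converse to (1) that applies to every support pattern or every code.

Our tools have classical origins. Lemma 3 is a two-space variant, for rational functions, of the linear Vosper and Freiman theorems of Bachoc, Serra and Zémor [6] and Couvreur and Zémor [7]. We prove it by Castelnuovo's hyperplane section method [8, Ch. III] and claim no novelty for that method. Lemma 2(b) is the standard tangent space computation for a determinantal locus, as used in Brill–Noether theory [8]. The degeneration in Appendix D is in the spirit of the excess linear series theorem of Fulton, Harris and Lazarsfeld [9]. K3 surfaces, which supply our last example, are a known source of exceptional linear series [10].

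### B. Contributions and Organization

Our results concern noiseless observations and do not depend on a recovery algorithm.

1. For all real or complex linear codes, the codimension of the unidentifiable set is at least one fifth of the codimension $\kappa$ obtained from transfers and swaps (Theorem 1).
2. For complex codes with enough unconstrained samples at both ends, and with equal or well separated lengths, the codimension is exactly $\kappa$ (Theorem 2). Corollaries 2 and 3 deduce exact dimensions for the real domains of [1] under conditions of this kind.
3. Neither hypothesis of Theorem 2 can be omitted, and a constant factor is necessary in Theorem 1 (Proposition 1).

Section II gives the model and an overview. Section III treats arbitrary codes, Section IV contains the exact results, and Section V concludes. The longer proofs are in Appendices A–F.

### C. Notational Conventions

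The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$. Dimension means semi-algebraic dimension over $\mathbb R$ and algebraic dimension over $\mathbb C$. Vectors are indexed from $0$ and identified with polynomials in $z$.

We write $\mathcal S_j$ for the polynomials of degree at most $j$ and treat them as binary forms of degree $j$. Thus a polynomial of lower degree has roots at infinity, and these roots count when we speak of divisibility and common factors.

For subspaces $E,F\subset\mathbb F(z)$, the span of all products is denoted $EF$. The nonzero elements of a $k$-dimensional subspace have exactly $k$ distinct orders at $z=0$. Adding orders shows that, for nonzero $E$ and $F$,

$$\dim EF\ge\dim E+\dim F-1.\tag{2}$$

## II. Background

### A. System Model

The codes are nonzero subspaces $\mathcal V_1\subseteq\mathcal S_{m-1}$ and $\mathcal V_2\subseteq\mathcal S_{n-1}$. Put $m_1=m$, $m_2=n$, $s_i=\dim\mathcal V_i$ and $s=s_1+s_2$. For nonzero $x\in\mathcal V_1$ and $y\in\mathcal V_2$ we observe the linear convolution, which is the product $xy$. The set of ambiguities is

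$$\mathcal X=\{(x,y,x',y')\in(\mathcal V_1\times\mathcal V_2)^2:\ xy=x'y'\ne0,\ x'/x\notin\mathbb F\}.$$

**Definition 1.** A pair $(x,y)$ is *unidentifiable* if it extends to a point of $\mathcal X$. The *ambiguity codimension* $c$ is the codimension of the set of unidentifiable pairs in $\mathcal V_1\times\mathcal V_2$. If there are no such pairs, $c=\infty$.

A nonzero polynomial has finitely many factorizations up to scaling. Hence, when $\mathcal X\neq\emptyset$,

$$\dim\mathcal X=s+1-c.\tag{3}$$

The dimension modulo scaling, which is the quantity used in [1], is $s-1-c$.

The domains in [1] are subspaces with a few hyperplanes removed; for example, the end samples must be nonzero. Removing signals cannot create ambiguities, so our lower bounds on $c$ apply to those domains too.

### B. An Overview of the Results

Call the codes *canonical-sparse* if they consist of all vectors supported in given sets $A$ and $B$. The following is a special case of Theorem 1.

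**Corollary 1.** *Suppose canonical-sparse codes have ambiguity codimension $c<\infty$. Then at least one of the following holds.*

1. *The sets $A$ and $B$ split into a total of at most $5c+2$ arithmetic progressions with one common difference.*
2. *Some translate of $A$ differs from $B$ in at most $2c$ positions.*

The bound (1) uses only the difference $1$, and other differences can do much better. Let $m,n\ge7$ be odd and let $\Lambda_i=\{3,5,\dots,m_i-4\}$. Then $p_i=m_i-5$, so (1) equals $9$ for all lengths. Now consider

$$x=u(\alpha+\beta z^2),\quad y=v(\alpha'+\beta'z^2),\quad x'=u(\alpha'+\beta'z^2),\quad y'=v(\alpha+\beta z^2),$$

with $u$ supported in $A\cap(A-2)$ and $v$ supported in $B\cap(B-2)$. These sets have $s_1-3$ and $s_2-3$ elements, and general members of the family have nonzero end samples. The count in Lemma 1 below gives an unidentifiable set of dimension $s-5=(m+n)/2$ modulo scaling. For $(m,n)=(101,201)$, this is $151$ out of a possible $155$.

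## III. A Converse for Arbitrary Linear Codes

### A. Transfers and Swaps

For rational functions $\phi\notin\mathbb F$ and $\psi\neq0$ in $\mathbb F(z)$, define

$$K_i(\phi)=\{w\in\mathcal V_i:\phi w\in\mathcal V_i\},\qquad K(\psi)=\{w\in\mathcal V_1:\psi w\in\mathcal V_2\}.$$

Denote their dimensions by $k_i(\phi)$ and $k(\psi)$. They give two kinds of points of $\mathcal X$:

$$\text{transfer:}\quad(x,\ \phi y',\ \phi x,\ y'),\qquad 0\ne x\in K_1(\phi),\ 0\neq y'\in K_2(\phi);\tag{4}$$

$$\text{swap:}\quad(x,\ \psi x',\ x',\ \psi x),\qquad x,x'\in K(\psi)\text{ linearly independent}.\tag{5}$$

**Definition 2.** With $\min\emptyset=\infty$, put

$$\kappa_{\rm tr}=\min_{k_1(\phi),\,k_2(\phi)\ge1}\big(s-k_1(\phi)-k_2(\phi)-2\big),\qquad \kappa_{\rm sw}=\min_{k(\psi)\ge2}\big(s-2k(\psi)\big),$$

and let $\kappa=\min\{\kappa_{\rm tr},\kappa_{\rm sw}\}$.

Note that $\kappa_{\rm sw}\ge|s_1-s_2|$.

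**Lemma 1.** *For all codes, $c\le\kappa$. For canonical-sparse codes over either field,*

$$\kappa_{\rm tr}=\min_{t\ge1}\big(|A\setminus(A-t)|+|B\setminus(B-t)|-2\big),\qquad \kappa_{\rm sw}=\min_{t\in\mathbb Z}|(A+t)\,\triangle\,B|.\tag{6}$$

*The first minimum is restricted to $t\in(A-A)\cap(B-B)$, and the second to $t$ with $|(A+t)\cap B|\ge2$.*

*Proof.* We have $k_i(\phi)=2s_i-\dim(\mathcal V_i+\phi\mathcal V_i)$, which is unchanged when $\phi$ is replaced by a Möbius transform of itself. These transforms form a three-dimensional family, so (4) gives $\dim\mathcal X\ge3+k_1(\phi)+k_2(\phi)$. Likewise, scaling $\psi$ in (5) gives $\dim\mathcal X\ge1+2k(\psi)$. Now (3) yields $c\le\kappa$.

For (6), apply a Möbius transformation so that $\phi$ has order $t\ge1$ at $0$. The orders of the elements of $K_1(\phi)$ then lie in $A\cap(A-t)$, so $k_1(\phi)\le k_1(z^t)$. The same argument applies to $k_2(\phi)$, and to $k(\psi)$ with $t$ the order of $\psi$. ∎

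The rotational ambiguity of [1] consists of the transfers by Möbius transforms of $\phi=z$.

### B. Supporting Lemmas

Every point of $\mathcal X$ factors as

$$x=ua,\quad x'=ub,\quad y=vb,\quad y'=va.\tag{7}$$

Here $a,b\in\mathcal S_d$ are coprime, $d\ge1$, $u\in\mathcal S_{m-1-d}$ and $v\in\mathcal S_{n-1-d}$. The projective classes $[u],[v],[a],[b]$ are unique. The point is both a transfer by $\phi=b/a$ and a swap by $\psi=v/u$. The difficulty is that $\phi$ and $\psi$ may vary in large families.

Suppose $\mathcal X\ne\emptyset$. By semi-algebraic stratification [12] over $\mathbb R$, or generic smoothness over $\mathbb C$, there is a manifold $M$ with the following properties:

- $M$ is open in $\mathcal X$ and has dimension $\dim\mathcal X$.
- The integers $d$, $\deg\psi$, $k_i=k_i(\phi)$ and $k=k(\psi)$ are constant on $M$.
- The maps $\phi$, $\psi$ and all tuples formed from $[u],[v],[a],[b]$ are analytic of constant rank on $M$.

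Fix a point of $M$. Let $T_\phi,T_\psi\subset\mathbb F(z)$ be the images of the differentials of $\phi$ and $\psi$ there, and let $N,N'$ be their dimensions.

**Lemma 2.** *With this notation:*

*(a)* $N+k_1+k_2=N'+2k=s+1-c$;

*(b)* $T_\phi K_i(\phi)\subseteq\mathcal V_i+\phi\mathcal V_i$ *and* $T_\psi K(\psi)\subseteq\psi\mathcal V_1+\mathcal V_2$;

*(c)* $N+N'\le s+c$.

*Proof.* Appendix A. ∎

By (a) and (b), the product $T_\psi K(\psi)$ exceeds the minimum dimension (2) by at most $c$. The next lemma describes such products.

**Lemma 3.** *Let $\gamma\ge0$, and let $K,T\subset\mathbb F(z)$ be subspaces of dimensions $k\ge\gamma+3$ and $t\ge\gamma+2$ with*

$$\dim KT\le k+t-1+\gamma.$$

*Let $\theta$ generate the field generated by the ratios of elements of $K$; such a $\theta$ exists by Lüroth's theorem. Then all ratios of elements of $T$ lie in $\mathbb F(\theta)$. Moreover, $K=wC$, where $w\in\mathbb F(z)$ and $C\subset\mathbb F[\theta]$ has no common root and has maximal degree at most $k-1+\gamma$.*

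*Proof.* Appendix B. ∎

### C. The Converse

**Theorem 1.** *For every pair of linear codes over $\mathbb R$ or $\mathbb C$,*

$$\min\Big\{\frac{\kappa_{\rm tr}}5,\ \frac{\kappa_{\rm sw}}2\Big\}\ \le\ c\ \le\ \min\{\kappa_{\rm tr},\kappa_{\rm sw}\}.$$

*In particular, $\kappa/5\le c\le\kappa$.*

*Proof.* Appendix C. ∎

The constants do not depend on the lengths or on the code dimensions. Corollary 1 follows from (6), because $|A\setminus(A-t)|$ counts the maximal progressions of difference $t$ in $A$. For supports, computing $\kappa$ requires only the autocorrelations and the cross-correlation of the two indicator vectors.

## IV. Exact Results for Codes with Free Ends

### A. The Exact Codimension

A code $\mathcal V_i$ is *$\ell$-free* if it contains $z^j$ and $z^{m_i-1-j}$ for all $0\le j<\ell$. Its remaining samples may satisfy arbitrary linear constraints. The bound (1) assumes $\ell=2$.

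**Theorem 2.** *Let $\mathbb F=\mathbb C$, and let both codes be $\ell$-free with $\ell\ge4\kappa+2$.*

1. *If $|m-n|\ge4\kappa+2$, then $c=\kappa=\kappa_{\rm tr}$.*
2. *For all lengths, $c\ge\min\{\kappa_{\rm tr},\ \kappa_{\rm sw}-|m-n|\}$. In particular, $c=\kappa$ if $m=n$.*

*For canonical-sparse codes, the same statements hold over $\mathbb R$.*

*Proof.* Appendix D. ∎

### B. Canonical Sparsity and Cooperative Coding

We now take the real domains of [1]. The $i$th signal has nonzero end samples, and its restriction to $\Lambda_i$ is a nonzero scalar times a fixed vector $\boldsymbol\beta_i$. A *gap* is a maximal block of consecutive indices in $\Lambda_i$. Let $G_i$ count the gaps of $\Lambda_i$, and put $G=G_1+G_2$. Let $D$ be the dimension, modulo scaling, of the set of pairs that are unidentifiable within the domain.

**Corollary 2.** *Let $\boldsymbol\beta_1,\boldsymbol\beta_2$ be zero. Suppose that each $\Lambda_i$ avoids the first and last $\ell$ indices, where $\ell\ge4G+2$, and that $|m-n|\ge4G+2$. Then*

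$$D=m+n+1-\min_{1\le t<\ell}\Big(2t+|\Lambda_1\cup(\Lambda_1-t)|+|\Lambda_2\cup(\Lambda_2-t)|\Big).$$

The term $t=1$ gives (1). Under these hypotheses, (1) is therefore exact precisely when $t=1$ attains the minimum. The gaps may have any lengths, and their number may be proportional to $m$ and $n$.

For the coded case, assume that each $\boldsymbol\beta_i$ is either zero or has no zero entry. The *type* $\tau_i$ from [1, Definition 2] is then as follows:

- $\tau_i=0$ if $\boldsymbol\beta_i=0$.
- $\tau_i=1$ if $\boldsymbol\beta_i\neq0$, some indices of $\Lambda_i$ are adjacent, and all adjacent pairs carry entries in the same ratio.
- $\tau_i=2$ if $\boldsymbol\beta_i\neq0$ and no indices of $\Lambda_i$ are adjacent.

**Corollary 3.** *Let both domains have one of these types. Suppose that the unconstrained blocks before, between and after the gaps all have length at least $4G+2$, and that $|m-n|\ge4G+2$. Then*

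$$D=m+n-1-p_1-p_2+\tau_1+\tau_2.$$

*Proof of Corollaries 2 and 3.* Appendix E. ∎

This value is the lower bound of [1, Theorems 2 and 3]. Those bounds cannot be improved in this range, which includes repetition codes and geometrically decaying profiles.

### C. Limits of the Formula

**Proposition 1.**

1. *For canonical-sparse codes with $\Lambda_1=\Lambda_2=\{1\}$, $m\ge4$ and $n\ge m+2$, we have $c=1$ and $\kappa=2$.*
2. *For canonical-sparse codes with $n=m+1$, $\Lambda_1=\{j-1,j\}$, $\Lambda_2=\{j\}$ and $3\le j\le m-3$, we have $c=1$ and $\kappa=2$.*
3. *For each integer $q\ge2$, there are complex codes with $c=2q-1$ and $\kappa\ge3q$.*

*Proof.* Appendix F. ∎

Part 1 shows that Theorem 2 needs a condition on the ends, and part 2 shows that it needs a condition on the lengths. Both show that the factor 5 in Theorem 1 cannot be lowered below 2. Part 3 rules out $c=(1-o(1))\kappa$ for general complex codes.

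## V. Conclusions

For every pair of linear codes, transfers and swaps determine the codimension of the unidentifiable set up to a factor of five. Under the hypotheses of Theorem 2 they determine it exactly, which settles the sharpness of the bounds of [1] in the ranges of Corollaries 2 and 3. We have not determined the best universal constant, which lies between 2 and 5. We also do not know whether $c=(1-o(1))\kappa$ holds for all canonical-sparse codes as $\kappa\to\infty$.

## Appendix A: Proof of Lemma 2

(a) The fibers of $\phi$ and $\psi$ on $\mathcal X$ are the sets (4) and (5). They are manifolds of dimensions $k_1+k_2$ and $2k$, and $M$ meets them in open subsets. The claim follows from the constant rank theorem and (3).

(b) Differentiating $y'=\psi x$ along $M$ gives

$$\dot\psi\,x=\dot y'-\psi\dot x\in\mathcal V_2+\psi\mathcal V_1.$$

By the constant rank theorem, $T_\psi$ is the same at all nearby points of the fiber. At these points, $x$ fills an open subset of $K(\psi)$, and such a subset spans $K(\psi)$. This proves the second inclusion. The first follows in the same way from $x'=\phi x$ and $y=\phi y'$.

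(c) Let $\rho$ denote the rank of the differential of a tuple formed from $[u],[v],[a],[b]$. It is the dimension of a sum of subspaces of the cotangent space, so it is submodular. Hence

$$\begin{aligned}
\rho(u,a)+\rho(u,b)&\ge\rho(u,a,b)+\rho(u),\\
\rho(v,a)+\rho(v,b)&\ge\rho(v,a,b)+\rho(v),\\
\rho(u,a,b)+\rho(v,a,b)&\ge\rho(u,v,a,b)+\rho(a,b),\\
\rho(u)+\rho(v)&\ge\rho(u,v).
\end{aligned}$$

Adding these gives

$$\rho(u,a)+\rho(u,b)+\rho(v,a)+\rho(v,b)\ge\rho(u,v,a,b)+\rho(a,b)+\rho(u,v).$$

Multiplication of projective classes is finite-to-one, and $ua,ub\in\mathcal V_1$ and $va,vb\in\mathcal V_2$. So the left side is at most $2(s_1-1)+2(s_2-1)=2s-4$.

The four classes determine a point of $\mathcal X$ up to three scalars, so $\rho(u,v,a,b)=s-2-c$. Also, $([a],[b])$ determines $\phi$ up to a scalar, so $\rho(a,b)\ge N-1$. Similarly, $\rho(u,v)\ge N'-1$. Substituting gives $N+N'\le s+c$. ∎

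## Appendix B: Proof of Lemma 3

After multiplying $K$ by a rational function, we may assume that $K\subset\mathbb F[\theta]$ has no common root. Let $\delta$ be its maximal degree in $\theta$.

Suppose that two elements of $T$ are linearly independent over $\mathbb F(\theta)$. Choose an $\mathbb F(\theta)$-linear map $\pi:\mathbb F(z)\to\mathbb F(\theta)$ that kills exactly one of them. By (2),

$$\dim KT\ge\dim K\pi(T)+\dim K(T\cap\ker\pi)\ge t+2(k-1).$$

This contradicts the hypothesis, because $k-1>\gamma$. So the ratios of elements of $T$ lie in $\mathbb F(\theta)$, and after rescaling we may assume $T\subset\mathbb F[\theta]$.

It remains to bound $\delta$, for which we may extend scalars to $\mathbb C$. The space $K$ maps the $\theta$-line birationally onto a nondegenerate curve of degree $\delta$ in $\mathbb P^{k-1}$. The general position theorem [8, Ch. III, §1] states that a general hyperplane meets an irreducible nondegenerate curve of degree $\delta$ in $\mathbb P^r$, $r\ge2$, in $\delta$ points, any $r$ of which are linearly independent. Thus a general $a\in K$ has a set $\Gamma$ of $\delta$ distinct roots, and any $k-1$ of them impose independent conditions on $K$. Since $K$ has no common root, we may also assume that $\Gamma$ contains no common root of $T$.

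We may further assume that some $\gamma+2$ points of $\Gamma$ impose independent conditions on $T$. Indeed, $\gamma+2\le\min\{t,k-1\}$, so a general tuple of $k-1$ points has this property. Such a tuple determines a unique $[a]\in\mathbb PK$ vanishing on it. This map from tuples to $\mathbb PK$ has finite fibers, so its image contains a dense Zariski-open set.

Suppose that $\delta\ge k+\gamma$. Let $\Gamma_1$ consist of these $\gamma+2$ points, and choose $\Gamma_2\subseteq\Gamma\setminus\Gamma_1$ of size $k-2$. We form one element of $KT$ for each point $\lambda$ of $\Gamma_1\cup\Gamma_2$, always taking both factors nonzero at $\lambda$.

- For $\lambda\in\Gamma_1$, multiply an element of $K$ vanishing on $\Gamma_2$ by an element of $T$ vanishing on $\Gamma_1\setminus\{\lambda\}$.
- For $\lambda\in\Gamma_2$, multiply an element of $K$ vanishing on $\Gamma_2\setminus\{\lambda\}$ by an element of $T$.

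The values of these products on $\Gamma_1\cup\Gamma_2$ form an invertible triangular matrix. So evaluation on this set has rank $k+\gamma$ on $KT$. Its kernel contains $aT$. Hence $\dim KT\ge k+\gamma+t$, a contradiction. ∎

## Appendix C: Proof of Theorem 1

The upper bound is Lemma 1. For the lower bound we may assume $\mathcal X\ne\emptyset$. Lemma 2(a) and (c) give

$$\kappa_{\rm sw}\le s-2k=c+N'-1,\tag{8}$$

$$\kappa_{\rm tr}\le s-k_1-k_2-2=c+N-3\le3c+2k-4.\tag{9}$$

If $N'\le c+1$, then (8) gives $\kappa_{\rm sw}\le2c$. If $k\le c+2$, then (9) gives $\kappa_{\rm tr}\le5c$. So assume $N'\ge c+2$ and $k\ge c+3$. We will find a transfer that removes the term $2k$ from (9).

By Lemma 2(a) and (b),

$$\dim T_\psi K(\psi)\le\dim(\psi\mathcal V_1+\mathcal V_2)=s-k=N'+k-1+c.$$

Apply Lemma 3 with $\gamma=c$. Write $\theta=p/q$ in lowest terms, and let

$$R_j=\operatorname{span}\{p^iq^{j-i}:0\le i\le j\}.$$

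After clearing denominators, $K(\psi)=wC$, where $C\subseteq R_\delta$ has no common finite root and $\delta\le k-1+c$.

For $(a,b)\in C^2$, put

$$E_i(a,b)=\{u\in\mathcal S_{m_i-1}:ua\in\mathcal V_i,\ ub\in\mathcal V_i\},$$

with products taken as ordinary polynomials. On a nonempty open subset of $C^2$, the polynomials $a,b$ have no common finite root and $(wa,\psi wb,wb,\psi wa)$ lies in $M$. There we have $aE_i(a,b)=K_i(b/a)$, so $\dim E_i(a,b)=k_i$. The space $E_i(a,b)$ is the kernel of a matrix that depends linearly on $(a,b)$. The condition $\dim E_i(a,b)\ge k_i$ is therefore Zariski closed, and it holds on all of $C^2$.

Let $C_0=\{g\in R_{\delta-1}:gp\in C,\ gq\in C\}$. Since $C$ has codimension $\delta+1-k$ in $R_\delta$,

$$\dim C_0\ge\delta-2(\delta+1-k)\ge k-1-c>0.$$

The pairs $(g,u)$ with $0\ne g\in C_0$ and $0\ne u\in E_i(gq,gp)$ form a set of dimension at least $k-1-c+k_i$. The map $(g,u)\mapsto guq$ sends this set into $K_i(\theta)$. Its nonempty fibers are one-dimensional, by finiteness of factorizations. Thus

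$$k_i(\theta)\ge k_i+k-2-c\qquad(i=1,2).$$

Combining this with (9), we obtain

$$\kappa_{\rm tr}\le s-k_1(\theta)-k_2(\theta)-2\le(3c+2k-4)-2(k-2-c)=5c.\qquad∎$$

## Appendix D: Proof of Theorem 2

By symmetry, assume $m\le n$. Since $c\le\kappa$, we have $\ell\ge4c+2$. It suffices to prove that

$$c\ge\kappa_{\rm tr},\qquad\text{or}\qquad n-m\le4c+1\ \text{ and }\ c\ge\kappa_{\rm sw}-(n-m).\tag{10}$$

Together with $c\le\kappa$, this gives both parts over $\mathbb C$. The real statement follows because (6) does not depend on the field, and the real points of $\mathcal X$ have dimension at most the complex dimension of $\mathcal X$.

**Parity checks.** Represent a functional $\omega$ on $\mathcal S_{m_i-1}$ by $\sum_r\omega_rz^{-r}$, so that its value on $w$ is the constant term of $\omega w$. Let $\mathcal W_i$ be the annihilator of $\mathcal V_i$, of dimension $h_i=m_i-s_i$. For $\omega\in\mathcal W_i$, we have $\omega_r=0$ unless $\ell\le r\le m_i-1-\ell$.

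For a subspace $Q\subseteq\mathcal S_j$ with $j<m_i$, define

$$U_i(Q)=\{u\in\mathcal S_{m_i-1-j}:uQ\subseteq\mathcal V_i\}.$$

This is the annihilator of $Q\mathcal W_i$. If $j\le\ell$, every index occurring in $Q\mathcal W_i$ lies in $[0,m_i-1-j]$. Hence

$$\dim U_i(Q)=m_i-j-\dim Q\mathcal W_i\qquad(j\le\ell).\tag{11}$$

Apply this to the span of a divisor of degree $\min\{j,\ell\}$ of a nonzero $g\in\mathcal S_j$. It gives

$$\text{the multiples of }g\text{ in }\mathcal V_i\text{ have codimension at least }\min\{j,\ell\}\text{ in }\mathcal V_i.\tag{12}$$

This also holds for $j\ge m_i$, since then there are no nonzero multiples and $s_i\ge\ell$.

At our point of $M$, let $P=\operatorname{span}\{a,b\}\subseteq\mathcal S_d$ and $U_i=U_i(P)$. Then $K_i(\phi)=aU_i$, so $\dim U_i=k_i$. We distinguish three cases.

**Case 1: $d\le\ell$.** In the Grassmannian of two-dimensional subspaces $Q\subseteq\mathcal S_d$, consider the closed set

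$$Z(d,k_1,k_2)=\{Q:\dim U_i(Q)\ge k_i\text{ for }i=1,2\}.$$

It has dimension at least $N-3$, because $P$ determines $\phi$ up to a Möbius transformation.

Suppose its dimension is $\nu\ge1$, so that $d\ge2$. The subspaces with a common root form the resultant hypersurface. This hypersurface is ample, so it meets $Z(d,k_1,k_2)$ in a nonempty set of dimension at least $\nu-1$. By (11), cancelling a common linear factor raises each $\dim U_i$ by one. The cancelled factor has only one parameter. Thus $Z(d-1,k_1+1,k_2+1)$ is nonempty and has dimension at least $\nu-2$.

Repeat this until the dimension is zero, which takes $j\ge(N-3)/2$ steps. The ratio $\phi'$ of a basis of any remaining subspace satisfies $k_i(\phi')\ge k_i+j$. Therefore

$$\kappa_{\rm tr}\le s-k_1-k_2-2-2j=c+N-3-2j\le c.$$

**Case 2: $n-1-d\le4c+1$.** Put $r=m-1-d$ and $r'=n-1-d$. Then $0\le r\le r'\le\ell$ and $n-m=r'-r\le4c+1$. For nonzero $u\in\mathcal S_r$ and $v\in\mathcal S_{r'}$, let

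$$C(u,v)=\{g\in\mathcal S_d:ug\in\mathcal V_1,\ vg\in\mathcal V_2\}.$$

As in (11), its dimension is $d+1-\dim(u\mathcal W_1+v\mathcal W_2)$. Cancelling a common linear factor of $u$ and $v$ raises $d$ by one, and so raises this dimension by one.

At a point of $M$, the factor $u$ in (7) is the greatest common divisor of all of $K(\psi)$. This is because $d$ is constant while $(x,x')$ fills an open subset of $K(\psi)^2$. Hence $\dim C(u,v)=k$ on $M$. The closed subset of $\mathbb P\mathcal S_r\times\mathbb P\mathcal S_{r'}$ on which $\dim C(u,v)\ge k$ therefore has dimension at least $N'-1$.

For $r\ge1$, the resultant has positive bidegree $(r',r)$ and is ample. We can thus cancel common roots as in Case 1, losing at most two dimensions at each step. Stop when the set has dimension zero or $r=0$. At that point its dimension is at most $n-m$, so the number $j$ of steps satisfies $N'-1-2j\le n-m$. The ratio $\psi'=v/u$ of a remaining pair has $k(\psi')\ge k+j$. Therefore

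$$\kappa_{\rm sw}\le s-2k-2j=c+N'-1-2j\le c+n-m.$$

**Case 3: $d>\ell$ and $n-1-d\ge4c+2$.** We show that $c\ge h_1+h_2$. This suffices, because $k_i(z)\ge\max\{1,\ s_i-1-h_i\}$ gives $\kappa_{\rm tr}\le h_1+h_2$.

Put $T=a^2T_\phi\subseteq\mathcal S_{2d}$. Changing the basis $(a,b)$ of $P$ in (7) preserves $\mathcal X$, so $T$ contains $a^2$, $ab$ and $b^2$. In particular, $T$ has no common factor. Lemma 2(b) says that $TU_i\subseteq P\mathcal V_i$. Define $\gamma_i$ by

$$\dim P\mathcal V_i=2s_i-k_i=N+k_i-1+\gamma_i.$$

By (2), $\gamma_i\ge0$, and by Lemma 2(a), $\gamma_1+\gamma_2=2c$. Applying (12) to $a$ gives $s_i-k_i\ge\ell$. Hence $N\ge2\ell+1-c\ge2c+3$.

Let $e$, $f_i$ and $e_i$ be the respective codimensions of

$$T\subseteq\mathcal S_{2d},\qquad U_i\subseteq\mathcal S_{m_i-1-d},\qquad P\mathcal V_i\subseteq\mathcal S_{m_i-1+d}.$$

Then $N=2d+1-e$, $k_i=m_i-d-f_i$ and $s_i-k_i=h_i+d-e_i$. Consequently

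$$e_i=e+f_i-\gamma_i,\qquad c=h_1+h_2+e-e_1-e_2.\tag{13}$$

It remains to prove $e_1\le e$ and $e_2=0$.

*Step 1: a subspace $Y\subseteq P\mathcal V_i$ of codimension $r<\ell$ has no common factor of degree greater than $r$.* Let $g$ be a common factor, and choose $a'\in P$ coprime to $g$. The space $\{w\in\mathcal V_i:a'w\in Y\}$ has codimension at most $r$ and consists of multiples of $g$. The claim follows from (12).

*Step 2: $f_i\le\gamma_i$ for both $i$, and $e\le\gamma_2$.* First suppose $k_i\le\gamma_i+2$. For nonzero $u\in U_i$, the space $uT$ has codimension $k_i-1+\gamma_i\le4c+1<\ell$ in $P\mathcal V_i$. Step 1 gives

$$m_i-1-d\le k_i-1+\gamma_i\le4c+1.$$

The first inequality is $f_i\le\gamma_i$. The second shows that this situation cannot occur for $i=2$.

Now suppose $k_i\ge\gamma_i+3$. Write $\dim TU_i=N+k_i-1+\gamma$, where $0\le\gamma\le\gamma_i$. Lemma 3 applies to $T$ and $U_i$ in both orders, so their ratios generate the same field. The conditions $ag\in TU_i$ and $azg\in TU_i$ impose at most $4c$ linear constraints on $g\in\mathcal S_{\ell-2}$, because $a\mathcal S_{\ell-1}\subseteq P\mathcal V_i$. Since $\ell-1>4c$, some nonzero $g$ satisfies them. The common field therefore contains $z$, and we may take $\theta=z$.

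By Lemma 3, $U_i$ has a common factor of degree at least $f_i-\gamma$. Step 1, applied to $TU_i$, bounds this degree by $\gamma_i-\gamma$. Hence $f_i\le\gamma_i$. By Lemma 3 again, $T$ has a common factor of degree at least $e-\gamma$. So $e\le\gamma\le\gamma_i$, which completes the step.

By (13), it follows that $e_1\le e$.

*Step 3: $e_2=0$.* Let $\xi$ be a functional on $\mathcal S_{n-1+d}$ that kills $P\mathcal V_2$. The bilinear form $(g,w)\mapsto\xi(gw)$ on $\mathcal S_{2d}\times\mathcal S_{n-1-d}$ vanishes on $T\times U_2$. Its rank is therefore at most $e+f_2\le2\gamma_2\le4c$.

For $a'\in P$, the functional $\omega(w)=\xi(a'w)$ belongs to $\mathcal W_2$. Its Hankel matrix

$$(\omega_{\alpha+\beta})_{0\le\alpha\le d,\ 0\le\beta\le n-1-d}$$

represents a restriction of this form, so it also has rank at most $4c$. If $\omega\ne0$, its first nonzero antidiagonal has index in $[\ell,n-1-\ell]$. That antidiagonal has at least $1+\min\{\ell,d,n-1-d\}>4c$ entries, and it yields an invertible triangular submatrix of that size. This is impossible, so $\omega=0$.

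Thus $\xi$ kills $a\mathcal S_{n-1}+b\mathcal S_{n-1}$. Since $a$ and $b$ are coprime, this space has dimension $2n-(n-d)$ and equals $\mathcal S_{n-1+d}$. Hence $\xi=0$.

Now (13) gives $c\ge h_1+h_2$, and (10) is proved. ∎

## Appendix E: Proof of Corollaries 2 and 3

**Corollary 2.** Let $A,B$ be the complements of $\Lambda_1,\Lambda_2$. Taking $t=1$ in (6) gives $\kappa_{\rm tr}\le G$. By Theorem 2, $c=\kappa_{\rm tr}$, so $D\le s-1-\kappa_{\rm tr}$.

By (12), every $t\ge\ell$ gives a value of at least $2\ell-2>G$ in (6). The minimum is therefore attained at some $t<\ell$. For such $t$, (11) gives

$$k_i(z^t)=m_i-t-|\Lambda_i\cup(\Lambda_i-t)|.$$

The stated formula is the maximum of $k_1(z^t)+k_2(z^t)+1$, which equals $s-1-\kappa_{\rm tr}$.

For $t<\ell$, the indices $0$, $t$, $m_i-1-t$ and $m_i-1$ are unconstrained. General transfers by Möbius transforms of $z^t$ therefore have nonzero end samples in all four signals. They lie in the domain and attain the bound.

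**Corollary 3.** Put $\ell=4G+2$, and let $\mathcal V_i$ be the complex span of the $i$th domain. The space $K_i(z)$ consists of those $u\in\mathcal S_{m_i-2}$ whose restrictions to $\Lambda_i$ and $\Lambda_i-1$ are both multiples of $\boldsymbol\beta_i$. These restrictions have $\tau_i$ free parameters in total. Hence

$$k_i(z)=m_i-1-p_i+\tau_i.$$

Since $p_i=|\Lambda_i|+G_i$, we get $s_i-k_i(z)\le G_i+1$ for each of the three types.

We claim that $\phi=z$ maximizes both $k_i(\phi)$. Functions of degree one are Möbius transforms of $z$. If $d=\deg\phi\ge\ell$, then (12) gives $s_i-k_i(\phi)\ge\ell>G_i$.

Suppose $2\le d<\ell$, and let $P$ be spanned by the numerator and denominator of $\phi$. The orders of $P$ at $0$ are $0$ and some $t\in[1,d]$. Let $E=\operatorname{span}\{z^{-j}:j\in\Lambda_i\}$. Counting orders gives

$$\dim PE\ge|\Lambda_i\cup(\Lambda_i-t)|\ge|\Lambda_i|+G_i,$$

because the index $t$ places before the start of each gap is unconstrained. The space $\mathcal W_i$ has codimension at most one in $E$, so $\dim P\mathcal W_i-\dim\mathcal W_i\ge G_i-1$. By (11),

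$$s_i-k_i(\phi)=d+\dim P\mathcal W_i-\dim\mathcal W_i\ge G_i+1.$$

This proves the claim.

Therefore $\kappa_{\rm tr}=s-k_1(z)-k_2(z)-2\le G$. Theorem 2, followed by passage to real points, gives $D\le k_1(z)+k_2(z)+1$. This is the stated value. General real transfers by Möbius transforms of $z$ lie in the domain and attain it, as in [1]. ∎

## Appendix F: Proof of Proposition 1

In parts 1 and 2, each support consists of two blocks and is not an arithmetic progression. So (6) gives $\kappa_{\rm tr}=2$. Also $\kappa_{\rm sw}\ge s_2-s_1\ge2$. Thus $\kappa=2$, and $c\ge1$ by Theorem 1. By (3), it remains to show that $\dim\mathcal X\ge s$.

**Part 1.** Let $\phi_\alpha=z^2/(1+\alpha z)$. For each $u\in\mathcal S_{m_i-3}$ with $u_1+\alpha u_0=0$, both $(1+\alpha z)u$ and $z^2u$ lie in $\mathcal V_i$. So $k_i(\phi_\alpha)\ge s_i-2\ge1$. Different values of $\alpha$ give different Möbius orbits. Hence $\dim\mathcal X\ge1+3+(s-4)=s$.

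**Part 2.** Every nonzero $\psi\in\mathcal S_1$ satisfies $\psi\mathcal V_1\subseteq\mathcal V_2$. The corresponding swaps give $\dim\mathcal X\ge2+2s_1=s$.

**Part 3.** Let $\Sigma\subset\mathbb P^{q+1}$ be a very general primitively polarized K3 surface of degree $2q$. Its Picard group is generated by the hyperplane class $H$, and $\dim H^0(\Sigma,jH)=j^2q+2$ for $j\ge1$ [13]. Chen [11, Theorem 1.2] proved that on a general such surface, every system $|jH|$ with $j\ge1$ contains an irreducible rational curve.

Take such a curve in $|4H|$. Pullback to its normalization $\mathbb P^1$ is injective on $H^0(\Sigma,jH)$ for $j\le3$. Let $\mathcal V_1$ and $\mathcal V_2$ be the pullbacks of $H^0(\Sigma,H)$ and $H^0(\Sigma,2H)$. These are spaces of polynomials with $s_1=q+2$ and $s_2=4q+2$.

By injectivity for $j=3$, any ambiguity $xy=x'y'$ already holds on $\Sigma$. Every member of $|H|$ is a prime divisor, and $x,x'$ define different members. Therefore $y=vx'$ and $y'=vx$ for some $v\in H^0(\Sigma,H)$. It follows that $\dim\mathcal X=3(q+2)$, and (3) gives $c=2q-1$.

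The same argument with $j=2$ shows that $\phi=x'/x$ determines $(x,x')$ up to a common scalar. Every nonempty fiber of $\phi$ therefore has dimension $k_1(\phi)+k_2(\phi)=q+3$. Hence $\kappa_{\rm tr}=4q-1$. Finally, $\kappa_{\rm sw}\ge s_2-s_1=3q$, so $\kappa\ge3q$. ∎
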